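# Universality and ∃ℝ-completeness of minimizing sums and products of linear ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines the complexity of exactly minimizing a sum or a product of $p$ ratios of affine functions over a polytope, when $p$ is part of the input. Both problems are known to be NP-hard. We prove that their decision versions are complete for the existential theory of the reals ($\exists\mathbb R$), even over the unit cube with bounded integer coefficients. Thus, unlike quadratic programming, they are not in NP unless $\mathrm{NP}=\exists\mathbb R$. For every power mean of the ratios with a fixed rational exponent, deciding whether a given value can be strictly improved is also $\exists\mathbb R$-complete. All these problems are in NP when $p$ is logarithmic in the input length.

We also show that, up to an additive constant, every polynomial on a box is exactly a partial minimum of a sum of linear ratios, with no new local minimizers. The partial minima of such sums over boxes are precisely the semialgebraic, Lipschitz, semiconcave functions. For both sums and products, every nonempty compact semialgebraic set occurs, up to homeomorphism, as an optimal set.

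**MSC:** 90C32; 90C26; 90C60; 14P10

**Keywords:** generalized fractional programming; sum of ratios; global optimization; existential theory of the reals; universality

## 1 Introduction

Consider the generalized fractional program

$$
(P):\quad \min_{x\in\Omega} f(x)=G\bigl(r_1(x),\dots,r_p(x)\bigr),\qquad r_i(x)=\frac{c_i^\top x+c_{0i}}{d_i^\top x+d_{0i}},
$$

where $\Omega\subset\mathbb R^n$ is a nonempty polytope given by linear inequalities, and all numerators and denominators are positive on $\Omega$. Three choices of $G$ are of particular interest.

(a) *Products:* $G(y)=\prod_i y_i$. Constant denominators give linear multiplicative programming.

(b) *Sums:* $G(y)=\sum_i y_i$. This is the linear sum-of-ratios problem, surveyed in [2].

(c) *Power means:* $G(y)=M_q(y)=(\frac1p\sum_i y_i^q)^{1/q}$, with $M_0$ the geometric mean. Sums of powers of ratios arise in computer vision [3]. The limits $q=\pm\infty$ give the largest and the smallest ratio, and can be handled by linear programming.

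Approximation for fixed $p$ is well developed [4–6]. Under monotonicity and growth conditions on $G$, Shen, Zhang and Wang [1] obtained a fully polynomial time approximation scheme that tests the linear systems

$$
S(t)=\{x\in\Omega: c_i^\top x+c_{0i}\le t_i(d_i^\top x+d_{0i}),\ i=1,\dots,p\}
$$

for feasibility at the points $t$ of a grid. They suggested using its running time to gauge the difficulty of (P). This raises the question of how difficult (P) really is. In particular, if a good vector $t$ could be guessed, would one feasibility test of polynomial size settle the problem?

The known hardness results for exact solution establish NP-hardness [7, 8]. Neighboring problems are no harder than NP. A product of positive affine functions is minimized at a vertex, and nonconvex quadratic programming is in NP [9], even with integer variables [10]. To our knowledge, it was not known whether sums and products of linear ratios behave in the same way.

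**Definition 1** Given an instance of (P) with rational data and a rational number $K$, problem $(D_\le)$ asks whether $\min_\Omega f\le K$, and problem $(D_<)$ asks whether $\min_\Omega f<K$. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients.

One has $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$, and the first inclusion is generally expected to be strict [11]. A recent preprint places $\exists\mathbb R$ in the counting hierarchy [12].

The purpose of this article is to show that (P) has the full difficulty of real polynomial optimization. For sums and products, both decision problems are $\exists\mathbb R$-complete, and $(D_<)$ is $\exists\mathbb R$-complete for every $M_q$ with fixed rational $q$ (Theorems 4 and 5). These problems fall back into NP when $p$ is logarithmic in the input length (Theorem 6). For sums, we reformulate every polynomial program over a polytope exactly and characterize the value functions over boxes (Theorems 1 and 2). For sums and products, we prove a universality theorem for optimal sets in the spirit of Mnëv [13] (Theorem 3) and treat integer variables (Theorem 7).

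Many systems with curved constraints are known to be $\exists\mathbb R$-complete [14, 15]. The obstacle here is that the constraints of (P) are linear, each ratio has flat level sets, and a sum of ratios cannot in general be squared without leaving the class. Our starting point is a sum of five ratios, and a product of four, whose minimizers form an arc of a parabola.

Section 2 gives the reformulations and Section 3 the complexity results. Section 4 contains examples. Sections 5 and 6 discuss the results and conclude.

## 2 Reformulation of polynomial programs

A *sum of ratios* on a polytope will mean a sum of ratios of affine functions with positive denominators. The numerators may have either sign. Adding a large integer to each ratio gives an instance of (P) and changes the objective only by a known constant.

### 2.1 Three identities

**Lemma 1** *For $1<u<v$,*

$$
\Pi(u,v):=\frac{u}{u-1}\cdot\frac{u}{u+1}\cdot\frac{v-1}{v-u}\cdot\frac{v-1}{v+u}=1+\frac{(v-u^2)^2}{(u^2-1)(v^2-u^2)},\tag{2.1}
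$$

$$
\Psi(u,v):=\frac{v-1}{u-1}+\frac{v-1}{u+1}+\frac{u-1}{v-u}+\frac{u+1}{v+u}-\frac{2(v+1)}{u}=\frac{2(v+1)(v-u^2)^2}{u(u^2-1)(v^2-u^2)},\tag{2.2}
$$

$$
H(u,v):=\frac1{u-1}-\frac1{u+1}-\frac2{v-1}=\frac{2(v-u^2)}{(u^2-1)(v-1)}.\tag{2.3}
$$

*Proof* Expansion gives $u^2(v-1)^2-(u^2-1)(v^2-u^2)=(v-u^2)^2$, which is (2.1). The first four terms of $\Psi$ add up to

$$
2u(v-1)\Bigl(\frac1{u^2-1}+\frac1{v^2-u^2}\Bigr)=\frac{2(v+1)}u\,\Pi(u,v),
$$

so (2.2) follows from (2.1). Finally, $H=2/(u^2-1)-2/(v-1)$. $\square$

For $(a,b)\in[-1,1]^2$, put $u=a+4$ and $v=b+8a+16$. Then $u\ge3$, $v-u\ge4$ and $v-u^2=b-a^2$. Write $\pi(a,b)$, $\psi(a,b)$ and $h(a,b)$ for $\Pi$, $\Psi$ and $H$ after this substitution. On $[-1,1]^2$,

$$
\pi\ge1,\qquad \psi\ge0,\qquad\text{and each equality holds exactly when } b=a^2.\tag{2.4}
$$

More precisely, $\psi=w(a,b)(b-a^2)^2$ with $w$ smooth and positive. The numerators in $h$ are constant, so an affine function times $h$ is again a sum of three ratios. This will let us introduce Lagrange multipliers.

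### 2.2 Exact representation of polynomials

A *program* of length $N$ is a list of affine functions $\ell_1,\dots,\ell_N$, where $\ell_j$ depends on $x\in\mathbb R^n$ and $y_1,\dots,y_{j-1}$. It recursively defines polynomials

$$
\Gamma_j(x)=\ell_j(x,\Gamma(x))^2.
$$

It *computes* a polynomial $P$ if $P(x)=\ell_0(x,\Gamma(x))$ for some affine $\ell_0$. Additions and scalar multiples are free. Since $4ab=(a+b)^2-(a-b)^2$, a multiplication costs two steps.

Call a program *$\eta$-small* if, for each $j\ge1$, the absolute values of the coefficients of $\ell_j$, including the constant term, sum to at most $\eta$. Every program can be made $\eta$-small. For $j=1,2,\dots$ in turn, multiply $\ell_j$ by a sufficiently small $2^{-s_j}$, and replace $y_j$ by $4^{s_j}y_j$ in the later steps and in $\ell_0$.

Let $B=[-1,1]^n$. The next proof combines Lemma 1 with the idea of an exact differentiable penalty [16, 17]. The multipliers are computed by reverse differentiation, as in [18].

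**Theorem 1** *Let $P$ be computed by a program of length $N\ge1$. There are a box $Y\subset\mathbb R^{6N}$, a polynomial map $\Gamma:B\to\operatorname{int}Y$, and a sum $F$ of at most $33N+1$ ratios on $B\times Y$ such that, for every $x\in B$, the function $F(x,\cdot)$ is strongly convex on $Y$ and*

$$
\min_{y\in Y}F(x,y)=F(x,\Gamma(x))=P(x).\tag{2.5}
$$

*For every polytope $\Omega\subseteq B$, the map $x\mapsto(x,\Gamma(x))$ is a bijection from the local (respectively, global) minimizers of $P$ on $\Omega$ to those of $F$ on $\Omega\times Y$.*

*If $P$ is given as a list of monomials with rational coefficients and unary exponents, such a representation with rational data can be computed in polynomial time.*

*Proof* The Hessian of $\psi$ at the origin is $\operatorname{diag}(0,2w_0)$, where $w_0=w(0,0)>0$. Hence there is a rational constant $\eta_0\in(0,\frac12]$ such that, on $[-\eta_0,\eta_0]^2$,

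$$
(\alpha,\beta)\,\nabla^2\psi\,(\alpha,\beta)^\top\ge\tfrac12w_0(3\beta^2-\alpha^2)\qquad\text{for all }\alpha,\beta.\tag{2.6}
$$

Put $\eta=\eta_0/(6N)$ and make the program $\eta$-small. Write $a_j(x)=\ell_j(x,\Gamma(x))$, and let $\ell_{kj}$ be the coefficient of $y_j$ in $\ell_k$. For $j=N,\dots,1$, define the polynomials

$$
\mu_j=\ell_{0j}+2\sum_{k=j+1}^N\ell_{kj}\,a_k\mu_k,\qquad \lambda_j=\tfrac12\mu_j(\Gamma_j+8a_j+15)^2.\tag{2.7}
$$

For each $j$, computing $a_j\mu_j$ and $\lambda_j$ takes five further steps. Append these $5N$ steps and make them $\eta$-small, which leaves the first $N$ steps unchanged. From now on $\Gamma$ refers to the extended program. There are affine functions $\Lambda_j$ with $\Lambda_j(x,\Gamma(x))=\lambda_j(x)$.

Let $Y=[-\eta,\eta]^{6N}$. For $j\ge1$ we have $|\ell_j|\le\eta$ on $B\times Y$ and $0\le\Gamma_j\le\eta^2$ on $B$. Define

$$
F_0=\ell_0-\sum_{j=1}^N\Lambda_j\,h(\ell_j,y_j),\qquad F_1=\sum_{j=1}^{6N}\psi(\ell_j,y_j),\qquad F=F_0+MF_1,
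$$

with $M>0$ chosen below. Then $F$ is a sum of $1+3N+30N$ ratios.

Fix $x$ and consider the point $y=\Gamma(x)$. There $F_1$ and its gradient vanish. By (2.3), at a point with $b=a^2$ we have

$$
h=0,\qquad dh=\frac{2\,(db-2a\,da)}{(b+8a+15)^2}.
$$

Therefore $F_0=P(x)$ and, for $j\le N$,

$$
\frac{\partial F_0}{\partial y_j}=\ell_{0j}-\mu_j+2\sum_{k=j+1}^N\mu_ka_k\ell_{kj}=0.
$$

For $j>N$, the variable $y_j$ enters $F_0$ only through the $\Lambda_k$, which multiply vanishing factors. Thus $F(x,\Gamma(x))=P(x)$ and $\nabla_yF(x,\Gamma(x))=0$.

By (2.6), everywhere on $B\times Y$ the second derivative of $F_1$ in a $y$-direction $\xi$ is at least

$$
\tfrac12w_0(3-6N\eta^2)\|\xi\|^2\ge w_0\|\xi\|^2.
$$

That of $F_0$ has absolute value at most $CN\Lambda^*\|\xi\|^2$. Here $C$ is an absolute constant and $\Lambda^*$ is the largest sum of absolute coefficients of a $\Lambda_j$. Any $M>CN\Lambda^*/w_0$ therefore gives strong convexity, and (2.5) follows.

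By strong convexity, a local minimizer $(x,y)$ of $F$ has $y=\Gamma(x)$. By (2.5) and the continuity of $\Gamma$, the point $x$ is then a local minimizer of $P$. The converse follows from $F(x,y)\ge P(x)$. The statement on global minimizers is immediate from (2.5).

Finally, let $P$ have degree $d$, and compute each monomial by a balanced tree of multiplications. The program and its extension (2.7) then have $O(\log d)$ layers. Each scaling exponent $s_j$ can be taken at most twice the largest one in earlier layers, plus a polynomial in the input length. Hence all coefficients, including $M$, have polynomial bit length. $\square$

### 2.3 Value functions and optimal sets

A function $g$ on $B$ is *semiconcave* if $g(x)-C\|x\|^2$ is concave for some $C$. Rockafellar [19] characterized the lower envelopes of compact smooth families by the local form of this property. In the semialgebraic case, sums of linear ratios already produce all such envelopes.

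**Theorem 2** *For $g:B\to\mathbb R$, the following are equivalent.*

(i) *There are a box $Y$ and a sum of ratios $F$ on $B\times Y$, with real coefficients, such that $g(x)=\min_{y\in Y}F(x,y)$.*

(ii) *The function $g$ is semialgebraic, Lipschitz and semiconcave.*

*Proof* Assume (i). The first and second derivatives of $F$ are bounded on $B\times Y$, so $g$ is Lipschitz and semiconcave. It is semialgebraic by the Tarski–Seidenberg theorem.

For the converse, call $g$ *representable* if it is the minimum of a polynomial $P(x,y)$ over $y$ in a box. By Theorem 1, applied after rescaling that box, a representable function satisfies (i). Adding a polynomial preserves representability. So does taking the minimum of two representable functions: use $\tau P_1(x,y)+(1-\tau)P_2(x,y')$ with $\tau\in[0,1]$.

We may also allow a quotient $P_1/P_2$ with $P_2>0$ in place of $P$. Indeed,

$$
2P_1z-P_1P_2z^2+M(1-P_2z)^2=\frac{P_1}{P_2}+\Bigl(M-\frac{P_1}{P_2}\Bigr)(1-P_2z)^2.
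$$

For large $M$, the minimum of this polynomial over $z$ in a large interval is $P_1/P_2$.

Assume (ii). After subtracting $C\|x\|^2$, we may suppose that $g$ is concave. Its supergradients at interior points are bounded. Hence

$$
g(x)=\min_{s\in Z}\langle s,(1,x)\rangle,
$$

where $Z$ is the set of coefficient vectors of affine majorants of $g$ in a sufficiently large closed ball. This set is compact and semialgebraic.

A closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities [20, Theorem 2.7.2]. Adding squared slack variables shows that $Z$ is a finite union of projections of compact real algebraic sets. By resolution of singularities [21], an irreducible compact real algebraic set admits a regular map from a compact nonsingular real algebraic set whose image contains all its nonsingular points. Apply this to the irreducible components, repeat on their singular sets, which have smaller dimension, and pass to graphs. Then $Z$ becomes a finite union of coordinate projections of compact nonsingular real algebraic sets.

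It is therefore enough to represent $\min_{y\in V}\langle c(x),y\rangle$, where $c$ is affine and $V\subset\mathbb R^k$ is nonempty, compact and nonsingular of codimension $r$. Let $e=(e_1,\dots,e_m)$ generate the ideal of $V$, let $J$ be its Jacobian, and put $W=J^\top J$. Write

$$
\det(\tau I-W)=\sum_{i=0}^k\chi_i\tau^{k-i},\qquad T=-\sum_{i=0}^{r-1}\chi_iW^{r-1-i}.
$$

On $V$, the symmetric matrix $W$ has rank $r$ and its range is the normal space. Its nonzero eigenvalues are the roots of $\sum_{i\le r}\chi_i\tau^{r-i}$. Thus $\chi_r\ne0$ on $V$, and $TW/\chi_r$ is the orthogonal projector onto the normal space.

The rational map

$$
R(y)=y-\frac{\chi_r}{\chi_r^2+\|e\|^2}\,TJ^\top e
$$

has a positive denominator everywhere. It fixes $V$, and its derivative at a point of $V$ annihilates normal vectors. Let $Y\supset V$ be a box. For $y\in Y$, let $\bar y$ be a nearest point of $V$. Since $y-\bar y$ is normal at $\bar y$, there are constants $C_1,C_2$ with

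$$
\|R(y)-\bar y\|\le C_1\|y-\bar y\|^2\le C_2\|e(y)\|^2.
$$

The first inequality is Taylor's theorem. The second holds near $V$ because $J$ is injective on normal spaces, and elsewhere on $Y$ by compactness. Consequently, for large $M$ and all $x\in B$,

$$
\min_{y\in Y}\bigl(\langle c(x),R(y)\rangle+M\|e(y)\|^2\bigr)=\min_{y\in V}\langle c(x),y\rangle.
$$

The function minimized on the left is a quotient of the permitted form. $\square$

**Remark 1** Theorem 2 applies to $c\mapsto\min_{z\in X}c^\top z$, $c\in B$, for every nonempty compact semialgebraic set $X$. Thus the optimal values of programs with polynomial constraints are also represented exactly, with no constraint qualification. We claim no size bound in this generality.

**Theorem 3** *Let $X\subset\mathbb R^n$ be nonempty, compact and semialgebraic. For both the sum and the product, there is an instance of (P) over a box whose set of global minimizers projects homeomorphically onto $X$. The data are rational if $X$ is a finite union of sets defined by weak polynomial inequalities with rational coefficients.*

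*Proof* Write $X=\bigcup_k\{x:g_i(x)\ge0,\ i\in I_k\}$, a finite union. Choose an integer $\rho\ge1$ with $X\subseteq[-\rho,\rho]^n$ and $|g_i|\le\rho$ on $X$. In the box $x\in[-\rho,\rho]^n$, $s_i,t_i\in[0,\rho]$, consider the system

$$
g_i(x)-s_i+t_i=0,\qquad s_it_i=0\quad\text{for all }i,\qquad \prod_k\sum_{i\in I_k}t_i=0.
$$

Its solutions are exactly the points with $x\in X$, $s_i=\max\{g_i(x),0\}$ and $t_i=\max\{-g_i(x),0\}$.

Take a $(1/\rho)$-small program of length $N$ for the sum of the squares of the left sides, and let $y\in[0,1]^N$. Multiply $\ell_0$ by a small positive rational so that $|\ell_0|\le1$ on the resulting box. By (2.4), the functions

$$
\psi(0,\ell_0)+\sum_{j=1}^N\psi(\ell_j,y_j),\qquad \pi(0,\ell_0)\prod_{j=1}^N\pi(\ell_j,y_j)
$$

are at least $0$ and $1$, respectively. Equality holds exactly when $y=\Gamma(x,s,t)$ and $(x,s,t)$ solves the system. So the optimal set is the graph of a continuous map on $X$. $\square$

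## 3 The complexity of problem (P)

For sums, products and power means with a fixed rational exponent, $(D_\le)$ and $(D_<)$ belong to $\exists\mathbb R$. One introduces $O(p)$ variables for the ratios and for the required roots, reciprocals or partial products. These are defined by $O(p)$ polynomial conditions of bounded degree.

For hardness we use the problem ETR-INV. It asks whether a system of equations of the forms

$$
x_i=1,\qquad x_i+x_j=x_k,\qquad x_ix_j=1\tag{3.1}
$$

has a solution in $[\frac12,2]^n$. Abrahamsen, Adamaszek and Miltzow [14] proved that it is $\exists\mathbb R$-complete.

### 3.1 Sums and products

**Theorem 4** *Problem $(D_\le)$ is $\exists\mathbb R$-complete for sums and for products. This holds even when $\Omega$ is the unit cube, each ratio involves at most three variables, and the coefficients of the ratios are integers bounded by an absolute constant.*

*Proof* Replace each equation $x_ix_j=1$ in (3.1) by

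$$
y=\Bigl(\frac{x_i+x_j}4\Bigr)^2,\qquad y'=\Bigl(\frac{x_i-x_j}4\Bigr)^2,\qquad y-y'-\frac14=0,
$$

with new variables $y,y'\in[0,1]$. Write each linear equation $\ell=0$ as $\ell/4=0^2$. The system now consists of equations $b_k=a_k^2$, $k=1,\dots,m$, where $a_k$ and $b_k$ are affine and take values in $[-1,1]$ on the box. Each equation involves at most three variables.

By (2.4), solvability is equivalent to each of the conditions

$$
\min\sum_{k=1}^m\bigl(\psi(a_k,b_k)+18\bigr)\le18m,\qquad \min\prod_{k=1}^m\pi(a_k,b_k)\le1.
$$

Only the last ratio in $\psi$ is negative. It is at least $-52/3$, so adding $18$ makes it positive. Finally, rescale the box to the unit cube. The coefficients come from a fixed finite set of rationals, whose denominators can be cleared within each ratio. $\square$

### 3.2 Power means

The identities of Lemma 1 do not apply to general exponents. Instead, we match Taylor expansions at one point, an idea used for curved constraints in [15]. As in the NP-hardness proofs of Murty and Kabadi [22], local optimality will encode the sign of a form on an orthant.

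Lemmas 2 and 3 are a version of the standard repeated squaring argument; compare [23, 24]. We include them to obtain the precise form we need. Put

$$
E_N(u)=\sum_{j=1}^N(4u_j-u_{j-1}^2)^2.
$$

**Lemma 2** *For $u=(u_0,\dots,u_N)\in[0,1]^{N+1}$,*

$$
u_N^2\le\tfrac12E_N(u)+32\,(u_0/4)^{2^{N+1}}.
$$

*Proof* Let $u_j^*=4(u_0/4)^{2^j}\in[0,1]$, so that $u_0^*=u_0$ and $4u_j^*=(u_{j-1}^*)^2$. Then

$$
|u_j-u_j^*|\le\tfrac12|u_{j-1}-u_{j-1}^*|+\tfrac14\sqrt{E_N(u)}.
$$

Induction gives $|u_N-u_N^*|\le\frac12\sqrt{E_N(u)}$. Now use $u_N^2\le2(u_N-u_N^*)^2+2(u_N^*)^2$. $\square$

We also use a bound of Jeronimo and Perrucci [25]. If a polynomial of degree at most four in $k$ variables, with integer coefficients of at most $\tau$ bits, is positive on the standard simplex, then its minimum there is at least $2^{-\tau2^{O(k)}}$.

**Lemma 3** *From a system (3.1) one can compute in polynomial time a quartic form $P$ with integer coefficients of polynomial magnitude and the following property. If the system is solvable in $[\frac12,2]^n$, then $P$ takes a negative value on the simplex $\Delta=\{z\ge0:\sum_i z_i=1\}$. Otherwise $P>0$ on $\Delta$.*

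*Proof* Introduce variables $\xi_i,\xi_i'\ge0$ and put $\omega=\xi_1+\xi_1'$. Impose $\xi_i+\xi_i'=\omega$ for all $i$, substitute $x_i=(\omega+3\xi_i)/(2\omega)$ in (3.1), and clear denominators. We obtain linear and quadratic forms that have a nonzero, nonnegative common zero exactly when the system is solvable. Let $Q(\xi,\xi')$ be the sum of the fourth powers of the linear forms and the squares of the quadratic forms.

Put $u_0=\sum_i(\xi_i+\xi_i')$. By [25], we can choose a polynomially bounded $N\ge1$ such that, in the unsolvable case, $Q\ge2^{-2^N}u_0^4$ on the nonnegative orthant. Add variables $u_1,\dots,u_N$, put $\sigma=u_0+\dots+u_N$, and define

$$
P=Q+\sum_{j=1}^N(4\sigma u_j-u_{j-1}^2)^2-\sigma^2u_N^2.
$$

On $\Delta$ we have $\sigma=1$, so $P=Q+E_N(u)-u_N^2$.

Suppose the system is solvable. Take $(\xi,\xi')$ on a ray of zeros of $Q$ and set $u_j=4(u_0/4)^{2^j}$. By the intermediate value theorem, some $u_0\in(0,1)$ gives $\sigma=1$. At that point $P=-u_N^2<0$.

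Suppose it is not solvable. On $\Delta$,

$$
32(u_0/4)^{2^{N+1}}\le2^{5-2^{N+2}}u_0^4\le\tfrac12Q.
$$

Lemma 2 then gives $P\ge\frac12(Q+E_N)$. If the right side vanished, we would have $u_0=0$ and then $u_1=\dots=u_N=0$, contrary to $\sigma=1$. $\square$

For the rest of this subsection, fix a function $\phi:(0,\infty)\to\mathbb R$ such that

$$
\phi\text{ is }C^6\text{ near }1,\qquad \phi'(1)>0,\qquad \phi^{(k)}(1)/\phi'(1)\in\mathbb Q\quad(k=2,\dots,5).\tag{3.2}
$$

Put $\varphi(s)=(\phi(1+s)-\phi(1))/\phi'(1)$.

**Lemma 4** *There are an integer $\kappa\ge1$ and functions $\Phi_+,\Phi_-,\Phi_0$, each a finite sum of terms $\varphi\bigl(\alpha t/(1-\beta t)\bigr)$ with rational $\alpha,\beta$, such that*

$$
\Phi_\pm(t)=\pm\kappa t^4+O(t^6),\qquad \Phi_0(t)=\kappa t^5+O(t^6)\qquad(t\to0).
$$

*Proof* Let $v(\alpha,\beta)\in\mathbb R^5$ list the Taylor coefficients of $t,\dots,t^5$ in $\varphi(\alpha t/(1-\beta t))$. By (3.2), $v$ is a polynomial map with rational coefficients, and

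$$
v(\alpha,\beta)=\alpha(1,\beta,\beta^2,\beta^3,\beta^4)+O(\alpha^2).
$$

We claim that its values at rational points generate $\mathbb R^5$ as a convex cone. Otherwise, some $\zeta\ne0$ satisfies $\langle\zeta,v(\alpha,\beta)\rangle\ge0$ for all rational $\alpha,\beta$. Letting $\alpha\to0$ from both sides gives $\sum_k\zeta_k\beta^{k-1}=0$ for every rational $\beta$, a contradiction.

Thus the coefficient vectors of $t^4$, $-t^4$ and $t^5$ are nonnegative combinations of finitely many such values. The weights can be chosen rational, because they solve a rational linear system. Let $\kappa$ be a common denominator, and realize the resulting integer weights by repeating terms. $\square$

**Theorem 5** *Let $\phi$ satisfy (3.2), and let $G(y)=\sum_i\phi(y_i)$. For (P) over the unit cube, it is $\exists\mathbb R$-hard to distinguish the following cases:*

(i) *the origin is not a local minimizer;*

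(ii) *the origin is the unique global minimizer.*

*This holds when the coefficients are integers of polynomial magnitude, each ratio involves at most four variables, and every ratio equals $1$ at the origin. In particular, $(D_<)$ is $\exists\mathbb R$-complete for sums, for products, and for $M_q$ with any fixed rational $q$.*

*Proof* Take $P$ from Lemma 3 and call its variables $z_1,\dots,z_\nu$. Use the polarization identity

$$
24\,a_1a_2a_3a_4=\sum_{I\subseteq\{1,2,3,4\}}(-1)^{|I|}\Bigl(\sum_{i\in I}a_i\Bigr)^4
$$

and repeat terms to write $24P=\sum_{k=1}^m\epsilon_kL_k^4$. Here $m$ is polynomially bounded, $\epsilon_k$ is a sign, and $L_k$ is a sum of at most four variables, with repetitions allowed. Define

$$
F(z)=\sum_{k=1}^m\Phi_{\epsilon_k}(L_k(z))+\sum_{i=1}^\nu\Phi_0(z_i).
$$

Then $p\,\phi(1)+\phi'(1)F=\sum_{i=1}^p\phi(r_i)$, where $p=O(m+\nu)$ and each ratio has the form

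$$
r=\frac{1+(\alpha-\beta)L}{1-\beta L}.
$$

The pairs $(\alpha,\beta)$ come from a fixed finite set.

By Lemma 4, there is an integer $C$, depending only on $\phi$, such that the following holds on $[0,\eta]^\nu$ with $\eta=1/(2C(m+\nu))$. All numerators and denominators are positive, and

$$
\Bigl|F(z)-\kappa\Bigl(24P(z)+\sum_iz_i^5\Bigr)\Bigr|\le C(m+\nu)\|z\|_\infty^6\le\frac12\sum_iz_i^5.
$$

If (3.1) is solvable, choose $z\ge0$ with $P(z)<0$. Then $F(\tau z)=24\kappa P(z)\tau^4+O(\tau^5)<0=F(0)$ for all small $\tau>0$, which is case (i). Otherwise $F(z)\ge\frac12\sum_iz_i^5$ on the cube, which is case (ii). Rescaling to the unit cube and clearing denominators gives the stated coefficients.

Finally, $M_q$ is a strictly increasing function of $\sum_i\phi(y_i)$, where $\phi(y)=(y^q-1)/q$ for $q\ne0$ and $\phi=\ln$ for $q=0$. These functions satisfy (3.2) when $q$ is rational, so we may take $K=1$. The cases $q=1$ and $q=0$ give sums and products. $\square$

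Even a rough location of a minimizer is hard to find.

**Corollary 1** *For sums of ratios, it is $\exists\mathbb R$-hard to compute a point at distance less than $\frac12$ from the set of global minimizers.*

*Proof* Apply Theorem 1 to $\tau P(z)$ on $[0,1]\times\Delta$, with $P$ from Lemma 3. Every minimizer has $\tau=1$ if (3.1) is solvable, and $\tau=0$ otherwise. $\square$

### 3.3 A small number of ratios

The difficulty beyond NP is controlled by $p$, whatever the number of variables.

**Theorem 6** *Let $G$ be the sum, the product, or $M_q$ with fixed rational $q$. On inputs of length $L$, problems $(D_\le)$ and $(D_<)$ can be decided in nondeterministic time $2^{O(p)}L^{O(1)}$. In particular, they are in NP when $p=O(\log L)$.*

*Proof* Let $Z$ be the set of points of $\Omega$ that satisfy the required inequality, and suppose $\bar x\in Z$. The polytope $\{x\in\Omega:r_i(x)=r_i(\bar x)\text{ for all }i\}$ lies in $Z$ and is cut from $\Omega$ by $p$ linear equations. Each of its vertices lies in a face of $\Omega$ of dimension at most $p$. Hence a face $\Omega'$ of least dimension that meets $Z$ has dimension at most $p$.

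Let $\hat Z$ consist of the points of $\operatorname{aff}\Omega'$ at which all numerators and denominators are positive and the required inequality holds. By minimality, $\hat Z$ misses the relative boundary of $\Omega'$. Thus $\hat Z\cap\Omega'$ is nonempty, open and closed in $\hat Z$.

Use coordinates on $\operatorname{aff}\Omega'$ together with the auxiliary variables described at the start of this section. Replace each condition $g\ge0$ by $g=z^2$ and each condition $g>0$ by $gz^2=1$, with a new variable $z$, and sum the squares of all equations. This presents $\hat Z$ as an affine image of the zero set $V$ of one polynomial of bounded degree in $O(p)$ variables. By the previous paragraph, some connected component of $V$ maps entirely into $\Omega'$.

For a polynomial of bounded degree in $k$ variables with $\tau$-bit coefficients, one can compute a point in every connected component of its zero set in time $2^{O(k)}\tau^{O(1)}$. The points are given by real univariate representations, from which the signs of affine functions can be found in polynomial time [26, Chapters 10, 12 and 13].

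The algorithm therefore guesses the constraints that define $\operatorname{aff}\Omega'$ and checks that the dimension is at most $p$. It then computes the sample points and accepts if one of them maps into $\Omega$. Any accepted point lies in $Z$. $\square$

### 3.4 Integer variables

Lemma 1 holds on an unbounded region. This lets us transfer the known arguments for quadratic constraints [27] and quartic objectives [28] to linear ratios.

**Theorem 7** (i) *Over the integer points of a polygon, $(D_\le)$ is NP-complete for a sum of five ratios and for a product of four ratios.*

(ii) *Over the integer points of a possibly unbounded rational polyhedron, it is undecidable whether some point satisfies $f\le K$, even for a fixed number of variables and ratios. This holds for products of positive ratios, and for sums with positive denominators and numerators of either sign.*

*Proof* (i) Membership in NP is clear. Given positive integers $a,b,c$, it is NP-complete to decide whether some positive integer $u<c$ satisfies $u^2\equiv a\pmod b$ [29]. Test $u=1$ separately and assume $c\ge3$. Use integer variables $u,k$, put $v=a+bk$, and impose $2\le u\le c-1$ and $u+1\le v\le c^2$. By Lemma 1, each of $\Psi\le0$ and $\Pi\le1$ is equivalent to $v=u^2$. Adding $c^2+2$ to the last ratio of $\Psi$ makes it positive.

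(ii) There is a fixed Diophantine equation with one parameter whose solvability in nonnegative integers is undecidable [30]. Move its negative terms to the other side, introduce variables for intermediate results, and use $2xy=(x+y)^2-x^2-y^2$. This gives linear equations and a fixed number of equations $b=a^2$ in nonnegative integers. For each of the latter, put $u=a+2$ and $v=b+4a+4$. Then $1<u<v$ and $v-u^2=b-a^2$. Take the product of the corresponding functions $\Pi$ with $K=1$, or the sum of the functions $\Psi$ with $K=0$. $\square$

## 4 Examples

**Example 1**

$$
\min\ \frac{v-1}{u-1}+\frac{v-1}{u+1}+\frac{u-1}{v-u}+\frac{u+1}{v+u}+\frac{11u-2v-2}{u}\qquad\text{s.t. } 2\le u\le3,\quad 4\le v\le9.
$$

By (2.2), the optimal value is $11$ and the optimal set is the arc $v=u^2$. The points $(2,4)$ and $(3,9)$ are optimal, while their midpoint has value $11+\frac1{504}$.

**Example 2** Minimize the product of sixteen ratios

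$$
\Pi(x_1,x_2)\,\Pi(x_2,x_3)\,\Pi(x_3,x_4)\,\Pi(x_1+x_3,\ 2x_1+x_2+x_4+2)
$$

over $[1.1,1.2]\times[1.3,1.4]\times[1.8,1.9]\times[3,4]$. By (2.1), the optimal value is $1$. The unique minimizer is $(\alpha,\alpha^2,\alpha^4,\alpha^8)$, where $\alpha\approx1.1673$ is the real root of $\alpha^5=\alpha+1$.

This point is interior. It cannot be expressed by radicals, because the quintic has Galois group $S_5$. Although the optimal value is rational, no rational $t$ with $S(t)\ne\emptyset$ attains it, since its first coordinate would have to be $\alpha/(\alpha-1)$.

**Example 3** Let $P=E_N(u)-u_N^2$ on $[0,1]^{N+1}$. Lemma 2 and the point $u_j=4^{1-2^j}$ give $-2^{5-2^{N+2}}\le\min P<0$. Theorem 1 yields a sum-of-ratios instance with $p=O(N)$, of length polynomial in $N$, and an integer $K$ such that

$$
0<K-\min f\le2^{5-2^{N+2}}.
$$

Rational vectors $t$ with $S(t)\ne\emptyset$ and $\sum_it_i<K$ exist. For each of them, $K-\sum_it_i$ is a positive rational no larger than this gap. Hence the denominators of $t$ have at least $2^{N+2}-5$ bits in total.

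## 5 Results and discussion

The question raised in Section 1 has a negative answer. Example 3 shows unconditionally that certifying an improvement by a feasible system $S(t)$ can require a vector $t$ of exponential length. Theorems 4 and 5 exclude every other kind of polynomially verifiable short certificate, unless $\mathrm{NP}=\exists\mathbb R$. Under the same assumption, [10] implies that there is no polynomial time many-one reduction to linearly constrained mixed-integer linear or quadratic programming.

Two questions remain. For general rational $q$, and in particular for $q=2$, we have proved hardness of $(D_<)$ but not of $(D_\le)$, and we have no analogue of Theorem 3. An exact counterpart of (2.4) for such exponents would supply both. Also, between $p=O(\log L)$ and $p=L^{\Omega(1)}$, we know no better upper bound than that of Theorem 6.

## 6 Conclusion

When the number of ratios is part of the input, minimizing a sum or a product of linear ratios over a cube is $\exists\mathbb R$-complete. So is deciding strict improvement for any power mean with a fixed rational exponent. Sums of ratios reproduce polynomial objectives exactly, together with their local minimizers. Although each ratio alone can be optimized by linear programming, their sums are as general as polynomial optimization over a polytope.
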